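\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sO}{\mathsf O}
\newcommand{\sR}{\mathsf R}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{An explicit low-rank recovery scheme with $O(rn)$ measurements\\ for $n^{1-\gamma}\times n$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

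\begin{document}
\maketitle

\begin{abstract}
In \emph{approximate low-rank recovery}, one is given $m$ noisy linear measurements of a $p$-by-$n$ matrix that is close to rank $r$, where $p\le n$, and must reconstruct it. At least $rn$ measurements are necessary, and $O(rn)$ Gaussian measurements suffice for nuclear norm minimization. The goal is to match this without randomness.

We do so for all ranks whenever $p\le n^{1-\gamma}$, for any fixed $\gamma>0$. In deterministic polynomial time we construct $O_\gamma(rn)$ measurements from which nuclear norm minimization recovers every matrix, with the same Frobenius error bound as for Gaussian measurements up to a constant depending on $\gamma$. No logarithmic factor is lost in either the number of measurements or the error. For these shapes, the kernels are explicit Euclidean sections of the nuclear norm whose distortion has optimal order in every codimension. The construction is a matrix version of Tanner measurements, based on spectral quantum expanders. For square matrices it gives $O_\gamma(rn^{1+\gamma})$ measurements.
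\end{abstract}

\section{Introduction}

\subsection{Background}

A matrix of small rank has far fewer degrees of freedom than entries, so one may hope to reconstruct it from a short linear sketch. This task arises in system identification, collaborative filtering, imaging and quantum tomography. Since the work of Recht, Fazel and Parrilo \cite{RFP10}, its theory has developed in parallel with that of sparse recovery, with singular values in the role of coordinates.

Let $s_1(X)\ge s_2(X)\ge\cdots$ be the singular values of $X$. We write $\|X\|_1$, $\|X\|_2$ and $\|X\|_\infty$ for the nuclear, Frobenius and operator norms, and $\sigma_r(X)_1=\sum_{i>r}s_i(X)$. A \emph{measurement map} is a linear map $\cA(X)=(\langle A_i,X\rangle)_{i\le m}$ on $\R^{p\times n}$. We call it \emph{normalized} if $\sum_i\|A_i\|_2^2\le pn$. This is the scale of Gaussian measurements of variance $1/m$, and it prevents one from suppressing noise by enlarging $\cA$.

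\begin{definition}[Approximate Low-Rank Recovery]
In the \emph{$(C_1,C_2)$-approximate recovery problem for $\cA$ with rank $r$}, the input is $\eta\ge0$ and $y=\cA(X)+e$, where $X\in\R^{p\times n}$ is arbitrary and $\|e\|_2\le\eta$. The output must be a matrix $\hat X$ with
\[
\|\hat X-X\|_2\le C_1\frac{\sigma_r(X)_1}{\sqrt r}+C_2\,\eta .
\]
\end{definition}

This is the matrix form of the $\ell_2/\ell_1$ guarantee, and one map must work for all $X$. Our recovery algorithm is \emph{nuclear norm minimization}, the semidefinite program
\begin{equation}\tag{P}\label{P}
\min\|Z\|_1\qquad\text{subject to}\qquad\|\cA(Z)-y\|_2\le\eta .
\end{equation}

Any scheme needs $m\ge rn$, since $\cA$ must be injective on the matrices supported on the first $r$ rows. For $p\le n$, a Gaussian map with $m=O(rn)$ works with high probability \cite{CP11,KKRT16}. We want a map that is \emph{explicit}, meaning computable in deterministic time polynomial in $n$. The survey \cite{KR14} records the lack of optimal deterministic constructions and expects them to be very hard to obtain.

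\subsection{Our result}

The closest earlier results are listed below, with constant factors omitted.

\begin{center}
\begin{tabular}{|l|c|c|l|}
\hline
Paper & Measurements & Explicit & Guarantee\\
\hline
\cite{CP11,KKRT16} & $rn$ & no & approximate recovery\\
\cite{KRT17} (sampling a design) & $rn\log n$ & no & Hermitian, rank $r$, with noise\\
\cite{FS12} & $rn$ & yes & rank $r$, no noise\\
This paper ($p\le n^{1-\gamma}$) & $rn$ & yes & approximate recovery\\
\hline
\end{tabular}
\end{center}

\noindent Kech \cite{Kec18} gives $O(rn)$ explicit measurements that recover positive semidefinite matrices of rank $r$ by semidefinite programming, but without a dimension-free stability bound. We prove the following.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C$ such that, for all integers $1\le r\le p\le n^{1-\gamma}$, there is an explicit normalized map $\cA:\R^{p\times n}\to\R^m$ with rational coefficients and these properties:
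\begin{itemize}
\item The number of measurements is $m\le Crn$.
\item Every $Z\in\R^{p\times n}$ satisfies
\begin{equation}\label{eq:nsp}
\|Z\|_2\le\frac{\|Z\|_1}{4\sqrt r}+C\|\cA(Z)\|_2 .
\end{equation}
\item The program \eqref{P} solves the $(1,4C)$-approximate recovery problem for $\cA$ with rank $r$.
\end{itemize}
\end{theorem}

Taking kernels gives an explicit theorem of Kashin--Garnaev--Gluskin type for the nuclear norm. The corresponding widths were known through probabilistic arguments \cite{CD97,CK15}.

\begin{corollary}\label{cor:width}
Fix $\gamma\in(0,1)$. For all $p\le n^{1-\gamma}$ and $1\le m<pn$ there is an explicit subspace of $\R^{p\times n}$ of codimension at most $m$ on which
\[
\|Z\|_2\le C_\gamma\min\{1,\sqrt{n/m}\}\,\|Z\|_1 .
\]
No subspace of this codimension does better, apart from the value of the constant.
\end{corollary}

\begin{proof}
We may assume $C\ge1$. If $m\ge Cn$, apply \eqref{eq:nsp} with $r=\lfloor m/(Cn)\rfloor$. Otherwise use the whole space. Conversely, every subspace of codimension at most $m$ contains a nonzero matrix supported on $\lfloor m/n\rfloor+1$ rows.
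\end{proof}

For example, there is an explicit subspace containing $99\%$ of the dimensions on which $\|Z\|_1$ and $\sqrt p\,\|Z\|_2$ agree up to a constant depending only on $\gamma$. For comparison, in $\ell_1^N$ the expander-code sections of Guruswami, Lee and Razborov \cite{GLR10} have distortion $(\log N)^{O(\log\log\log N)}$.

\subsection{Relation to Tanner Codes and Expander Graphs}

Our starting point is the work of Bhattacharyya and Nair \cite{BN14} on sparse vectors. They place the coordinates on the edges of a graph and apply an inner measurement at each vertex. Following Z\'emor \cite{Zem01}, they show that a small set of edges splits into parts, each of which loads one side of the graph lightly. The point is that \emph{spectral} expansion suffices for a null space property, where \cite{BGIKS08} needed lossless vertex expansion. This matters for matrices, because spectral expansion has an explicit matrix analog, the quantum expander. An analog of vertex expansion was used for positive semidefinite matrices in \cite{KOH11}, with a random construction.

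In our setting, a partition of the coordinates into buckets becomes a factorization $\C^n=\C^a\otimes\C^{n/a}$. A lightly loading set becomes a \emph{balanced} subspace, one whose $a^2$ translates by the Pauli matrices of the first factor are mutually orthogonal. The two sides of the graph become a constant number of factorizations, called the \emph{outer family}, such that every low-dimensional subspace is nearly balanced in one of them. The inner measurement records a small-bias set of Pauli coefficients. Two ideas keep logarithmic factors out.

The first is to treat the two sides of the matrix differently. We balance the long side, and we deliberately overload the short side until it is completely mixed. The resulting estimate is sharp for a whole window of singular values, with indices from $k$ to $kn^{\Omega(\gamma)}$. Hence $O(1/\gamma)$ windows cover the spectrum.

The second concerns the size of the outer family. Randomness extractors give a family of growing size. We shrink it to a constant by repeatedly drawing the extractor's seed from another tensor factor of the same space. This adapts block-source extraction \cite{NZ96} and the expander steps of the zig-zag product \cite{CRVW02}. Extractors were used earlier for explicit norm embeddings in \cite{Ind07,FHS13}. In the language of quantum information, the outer family performs decoupling with a short seed, a task studied in \cite{BFSS14}.

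\subsection{On square matrices}

Padding an $n$-by-$n$ matrix with zero columns gives the guarantee of Theorem~\ref{thm:main} with $O_\gamma(rn^{1+\gamma})$ measurements, for every $r$ and every $\gamma>0$. We do not reach $O(rn)$ in the square case, since both ideas above use the gap between $p$ and $n$. Our constants grow quickly as $\gamma\to0$. Also, \eqref{eq:nsp} gives a lower restricted isometry bound on matrices of rank $r$, but we do not claim an upper one.

\section{Preliminaries}

\subsection{Basic notions}

Logarithms are to base $2$, and $\langle Y,Z\rangle=\tr(Y^*Z)$. We write $|F|=(F^*F)^{1/2}$ and use $\preceq$ for the semidefinite order. We work over $\C$ and return to $\R$ at the end of Section~\ref{sec:main}. A complex matrix is explicit if any polynomial number of bits of its entries can be computed in polynomial time.

We use two standard inequalities (see \cite{Bha97}). Mirsky's inequality is $\|Y-Z\|_1\ge\sum_i|s_i(Y)-s_i(Z)|$. The Powers--St\o rmer inequality is $\|\sqrt Y-\sqrt Z\|_2^2\le\|Y-Z\|_1$ for $Y,Z\succeq0$.

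For $a=2^q$, let $P_g$, $g\in\F_2^{2q}$, be the Hermitian Pauli matrices on $\C^a$. They are unitary and form an orthogonal basis of $\C^{a\times a}$, with $P_0=I$. Moreover $P_hP_gP_h=(-1)^{[g,h]}P_g$ for a nondegenerate alternating form $[\cdot,\cdot]$. On $\C^a\otimes\C^b$ we abbreviate $P_g\otimes I$ to $P_g$, and $\tr_1$ denotes the partial trace over the first factor. Then
\begin{equation}\label{eq:twirl}
\sum_gP_gZP_g=a\,I\otimes\tr_1Z .
\end{equation}

A multiset $\Omega\subseteq\F_2^{2q}$ is \emph{$\mu$-biased} if every nontrivial character has mean at most $\mu$ in absolute value on $\Omega$. The following is the powering construction of \cite{AGHP92}.

\begin{lemma}\label{lem:bias}
If $Q$ is a power of two and $\kappa\log Q\ge2q$, there is an explicit $(\kappa/Q)$-biased multiset of size $Q^2$ in $\F_2^{2q}$.
\end{lemma}

\begin{proof}
Take the first $2q$ bits of $(y,yx,\dots,yx^{\kappa-1})$ for $x,y\in\F_Q$. A nontrivial character equals $(-1)^{\Tr(yf(x))}$, where $\Tr$ is the trace to $\F_2$ and $f\ne0$ has degree less than $\kappa$. Its mean is $\Pr[f(x)=0]$.
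\end{proof}

\begin{definition}[Quantum expanders]
Unitaries $(V_z)$ on $\C^N$ form a \emph{$\lambda$-expander} if $\|\E_zV_zZV_z^*\|_2\le\lambda\|Z\|_2$ whenever $\tr Z=0$.
\end{definition}

\begin{lemma}\label{lem:qexp}
For all $N,j\ge1$ there is a $2^{-j}$-expander on $\C^N$ consisting of $2^{12j}$ unitaries, explicit in time polynomial in $N$ and $2^j$.
\end{lemma}

\begin{proof}
Lubotzky, Phillips and Sarnak \cite{LPS86} give six explicit rotations whose sum has norm at most $2\sqrt5$ on the mean-zero functions on the sphere $S^2$. Lift them to $SU(2)$ and apply its irreducible representation of dimension $N$, in the manner of \cite{Har08}. Conjugation on traceless matrices is a sum of nontrivial irreducible representations of $SO(3)$, and all of these occur on the sphere. Adding two identities gives eight unitaries with $\lambda\le(2\sqrt5+2)/8<2^{-1/4}$. Take all products of length $4j$.
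\end{proof}

\subsection{Tanner Measurements for Matrices}

\begin{definition}
An isometry $G:\C^t\to\C^a\otimes\C^b$, written in blocks as $G=\sum_ie_i\otimes G_i$, is \emph{balanced} if $G_i^*G_{i'}=\delta_{ii'}I/a$.
\end{definition}

A balanced $G$ satisfies $G^*P_gG=0$ for $g\ne0$, so the isometries $P_gG$ have mutually orthogonal ranges. It also satisfies $\|\tr_1(GYG^*)\|_\infty=\|Y\|_\infty/a$. The next theorem, proved in Section~\ref{sec:outer}, takes the place of the graph.

\begin{theorem}[Outer family]\label{thm:outer}
For all $\alpha,\eps\in(0,1)$ there are $D$ and $\nu_0$ with the following property. Let $\nu\ge\nu_0$ and $q,t\ge1$ be integers with $2q+\log t\le(1-\alpha)\nu$. Then there is an explicit family of at most $D$ unitaries on $\C^{2^\nu}=\C^{2^q}\otimes\C^{2^{\nu-q}}$ such that, for every $F\in\C^{2^\nu\times t}$ with $\|F\|_2\le1$, some member $U$ and some balanced $G$ satisfy
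\[
\big\|UF-G|F|\big\|_2\le\eps .
\]
\end{theorem}

Next we define the inner measurement. Every $Z\in\C^{ab_1\times ab_2}$ has a unique expansion $Z=\sum_gP_g\otimes Z_g$ with $Z_g\in\C^{b_1\times b_2}$. For a multiset $\Omega$, put
\[
\cC_\Omega(Z)=\big(a^{3/2}|\Omega|^{-1/2}Z_g\big)_{g\in\Omega}.
\]
This consists of $|\Omega|b_1b_2$ numbers. Let $c_h=\E_{g\in\Omega}(-1)^{[g,h]}$. Fourier inversion on $\F_2^{2q}$ gives
\begin{equation}\label{eq:gram}
\langle\cC_\Omega(Y),\cC_\Omega(Z)\rangle=\sum_hc_h\langle P_hYP_h,Z\rangle .
\end{equation}

\begin{definition}
Take a family of isometries $E:\C^p\to\C^a\otimes\C^{b_1}$ and a family of unitaries $U:\C^n\to\C^a\otimes\C^{b_2}$. Their \emph{Tanner measurement} with inner set $\Omega$ sends $X\in\C^{p\times n}$ to the list of $\cC_\Omega(EXU^*)$ over all pairs $(E,U)$.
\end{definition}

\begin{lemma}[Mixing Lemma]\label{lem:mix}
Let $\Omega$ be $\mu$-biased and let $G\in\C^{ab_2\times t}$ be balanced. Let $H\in\C^{ab_1\times t}$ satisfy $\tr_1(HH^*)\preceq I/b_1$. Then, for every $Z$,
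\[
|\langle HG^*,Z\rangle|\le\mu\sqrt{a/b_1}\,\|Z\|_1+\|\cC_\Omega(Z)\|_2 .
\]
\end{lemma}

\begin{proof}
Put $Y=HG^*$ and $K=\sum_{h\ne0}c_h(P_hH)(P_hG)^*$. By \eqref{eq:gram},
\[
\langle Y,Z\rangle=\langle\cC_\Omega(Y),\cC_\Omega(Z)\rangle-\langle K,Z\rangle .
\]
Again by \eqref{eq:gram},
\[
\|\cC_\Omega(Y)\|_2^2=\sum_hc_h\tr(G^*P_hG\,H^*P_hH)=\|H\|_2^2\le1 .
\]
Factoring $K$ as a block row times a diagonal matrix times a block column gives
\[
\|K\|_\infty\le\mu\,\Big\|\sum_hP_hHH^*P_h\Big\|_\infty^{1/2}\Big\|\sum_hP_hGG^*P_h\Big\|_\infty^{1/2}.
\]
The first sum has norm at most $a/b_1$ by \eqref{eq:twirl}, and the second is a projection.
\end{proof}

\subsection{Robust Null Space Property}

Inequality \eqref{eq:nsp} is a form of the Frobenius-robust rank null space property of \cite{KKRT16}. We include the standard argument that it implies recovery.

\begin{lemma}\label{lem:recovery}
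If \eqref{eq:nsp} holds for all $Z$, then \eqref{P} solves the $(1,4C)$-approximate recovery problem with rank $r$.
\end{lemma}

\begin{proof}
Let $\hat X$ be a minimizer and put $Z=\hat X-X$, so that $\|\cA(Z)\|_2\le2\eta$. By Mirsky's inequality,
\[
\|X\|_1\ge\|X+Z\|_1\ge\sum_{i\le r}\big(s_i(X)-s_i(Z)\big)+\sum_{i>r}\big(s_i(Z)-s_i(X)\big).
\]
Hence $\|Z\|_1\le2\sigma_r(X)_1+2\sqrt r\|Z\|_2$. Substitute this into \eqref{eq:nsp}.
\end{proof}

\section{Proof of Main Result}\label{sec:main}

We deduce Theorem~\ref{thm:main} from the following statement.

\begin{theorem}\label{thm:core}
For every $\gamma\in(0,1)$ there are $C_0$ and $n_0$ with the following property. Let $n\ge n_0$ and $p\le2n^{1-\gamma}$ be powers of two, and let $1\le r\le p$. Then there is an explicit map $\cB$ on $\C^{p\times n}$, consisting of at most $C_0rn$ measurements $B_i$ with $\sum_i\|B_i\|_2^2\le C_0pn$, such that every $X$ satisfies
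\[
\|X\|_2\le C_0\Big(\frac{\|X\|_1}{\sqrt r}+\|\cB(X)\|_2\Big).
\]
\end{theorem}

\begin{proof}
Set
\[
\nu=\log n,\quad u=\lfloor\gamma\nu/100\rfloor,\quad\alpha=\gamma/200,\quad L=\lceil1/\alpha\rceil+1,\quad\eps=1/(6L).
\]
For large $n$ we have $u\ge\alpha\nu$. Let $D$ and $\nu_0$ be given by Theorem~\ref{thm:outer} for $\alpha$ and $\eps$. Partition $\{1,\dots,r\}$ into \emph{windows} $\{i\le r:k\le i<k2^u\}$, where $k=1,2^u,2^{2u},\dots$. There are at most $L$ nonempty windows. The map $\cB$ consists of one Tanner measurement for each of them.

Fix a window, with first index $k\le r$ and size $t\le k2^u$. Define
\[
q_1=\max\Big\{0,\Big\lfloor\frac{\log(p/k)-2u}{2}\Big\rfloor\Big\},\quad q=q_1+24u,\quad a=2^q,\quad b_1=\frac p{2^{q_1}},\quad b_2=\frac na .
\]
These parameters satisfy
\begin{equation}\label{eq:q1}
k\,4^{q_1}\le p\le k\,4^{q_1}\,2^{2u+1}.
\end{equation}

\medskip\noindent\emph{The long side.} For large $n$,
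\[
2q+\log t\le\log p+49u\le(1-\alpha)\nu .
\]
We take the unitaries $U$ from Theorem~\ref{thm:outer} with parameters $(\nu,q,t)$.

\medskip\noindent\emph{The short side.} Suppose $q_1>0$. Then $\log p\ge2u\ge\nu_0$ and
\[
2q_1+\log t\le\log p-u\le(1-\alpha)\log p .
\]
Let $U'$ range over the family of Theorem~\ref{thm:outer} with parameters $(\log p,q_1,t)$. If $q_1=0$, take only $U'=I$. Let $(V_z)$ be a $2^{-2u}$-expander on $\C^{b_1}$ with $2^{24u}$ members, and let $Vx=2^{-12u}\sum_ze_z\otimes V_zx$. Our isometries are
\[
E=(I\otimes V)U':\ \C^p\to\big(\C^{2^{q_1}}\otimes\C^{2^{24u}}\big)\otimes\C^{b_1}=\C^a\otimes\C^{b_1}.
\]

\begin{lemma}\label{lem:short}
Let $F\in\C^{p\times t}$ satisfy $\|F\|_2\le1$ and $\|F\|_\infty^2\le1/k$. Then for one of the isometries $E$ there is an $H$ with $\|EF-H\|_2\le2\eps$ and $\tr_1(HH^*)\preceq I/b_1$.
\end{lemma}

\begin{proof}
If $q_1>0$, choose $U'$ and a balanced $G'$ such that $F_1=G'|F|$ is within $\eps$ of $U'F$. If $q_1=0$, let $F_1=F$. Let $\rho$ be the partial trace of $F_1F_1^*$ over $\C^{2^{q_1}}$, and let $c=\tr\rho\le1$. By \eqref{eq:q1},
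\[
\|\rho\|_2^2\le\|\rho\|_\infty\le\frac1{k2^{q_1}}\le\frac{2^{2u+1}}{b_1}.
\]
Place the $a$ blocks of $(I\otimes V)F_1$ side by side, forming a $b_1$-by-$at$ matrix $M$. Then $MM^*=\E_zV_z\rho V_z^*$, so for large $n$,
\[
\|MM^*-cI/b_1\|_1\le\sqrt{b_1}\;2^{-2u}\|\rho\|_2\le2^{1/2-u}\le\eps^2 .
\]
Write $M=(MM^*)^{1/2}J$ with $J$ a partial isometry, and put $M'=\sqrt{c/b_1}\,J$. Then $M'M'^*\preceq I/b_1$, and $\|M-M'\|_2\le\eps$ by Powers--St\o rmer. Stacking the blocks of $M'$ gives $H$.
\end{proof}

\noindent\emph{The inner set.} Let $\Lambda=ra/b_1$. By \eqref{eq:q1} and $r\ge k$, we have $\Lambda\ge2^{22u-1}$. Choose a power of two $Q$ with $L\sqrt\Lambda\le Q<2L\sqrt\Lambda$. Then $L\log Q\ge Lu\ge\nu\ge2q$. So Lemma~\ref{lem:bias} gives a $\mu$-biased $\Omega$ with $\mu=\Lambda^{-1/2}$ and $|\Omega|\le4L^2\Lambda$. Therefore
\begin{equation}\label{eq:count}
\mu\sqrt{a/b_1}=\frac1{\sqrt r}\qquad\text{and}\qquad|\Omega|\,b_1b_2\le4L^2rn .
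\end{equation}

\medskip\noindent\emph{The inequality.} Let $\|X\|_2=1$, so that $s_i(X)^2\le1/i$. Let $X_k=S\Sigma T^*$ be the part of the singular value decomposition of $X$ indexed by the window. Here $S$ and $T$ are isometries with $t$ columns.

Apply Lemma~\ref{lem:short} to $S\Sigma$ and Theorem~\ref{thm:outer} to $T\Sigma$. We obtain $E$, $H$, $U$ and a balanced $G$ with
\[
\|ES\Sigma-H\|_2\le2\eps\qquad\text{and}\qquad\|UT\Sigma-G\Sigma\|_2\le\eps .
\]
It follows that
\[
\|EX_kU^*-HG^*\|_2\le\|ES(UT\Sigma-G\Sigma)^*\|_2+\|(ES\Sigma-H)G^*\|_2\le3\eps .
\]
The matrix $Z=EXU^*$ has the same nonzero singular values as $X$. By Lemma~\ref{lem:mix} and \eqref{eq:count},
\[
\|X_k\|_2^2=\langle EX_kU^*,Z\rangle\le3\eps+|\langle HG^*,Z\rangle|\le3\eps+\frac{\|X\|_1}{\sqrt r}+\|\cB(X)\|_2 .
\]
The singular values outside all windows contribute $\sum_{i>r}s_i(X)^2\le\|X\|_1/\sqrt r$. Summing over the windows gives
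\[
1\le\frac12+(L+1)\frac{\|X\|_1}{\sqrt r}+L\|\cB(X)\|_2 ,
\]
which is the required inequality.

\medskip\noindent\emph{The size.} The map $\cB$ has at most $LD^2$ components $X\mapsto\cC_\Omega(EXU^*)$. By \eqref{eq:count}, each has at most $4L^2rn$ measurements. Summing \eqref{eq:gram} over the matrix units shows that each has squared Hilbert--Schmidt norm
\[
\sum_hc_h\tr(E^*P_hE)\tr(U^*P_hU)=pn . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r'=\lceil64C_0^2\rceil r$. If $n<n_0$ or $r'>p$, measure every entry, which takes $O_\gamma(rn)$ measurements.

Otherwise, round $p$ and $n$ up to powers of two and apply Theorem~\ref{thm:core} with $r'$. Restrict the map to real $p$-by-$n$ matrices and separate real and imaginary parts. After division by a constant, we have a real map $\cA'$ of Hilbert--Schmidt norm at most $\sqrt{pn}/2$ with
\[
\|Z\|_2\le\frac{\|Z\|_1}{8\sqrt r}+C'\|\cA'(Z)\|_2
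\]
for a constant $C'\ge1$. Round $\cA'$ to a rational map $\cA$ within Hilbert--Schmidt distance $1/(2C')$. Then $\cA$ is normalized and satisfies \eqref{eq:nsp} for any $C\ge2C'$. Lemma~\ref{lem:recovery} gives the recovery guarantee.
\end{proof}

\section{Construction of the Outer Family}\label{sec:outer}

It remains to prove Theorem~\ref{thm:outer}.

\subsection{Sources and decouplers}

A \emph{register} of $\ell$ qubits is a tensor factor $(\C^2)^{\otimes\ell}$. For a register $\sA$, let $\tau_\sA$ be the identity scaled to have trace one. Let $\cT_\sA(Z)=\tau_\sA\otimes\tr_\sA Z$. By \eqref{eq:twirl}, this is the average of the conjugations by the Pauli matrices of $\sA$. It is a positive map and an orthogonal projection for the Frobenius inner product.

A \emph{source} is a matrix $F:\sR\to\mathcal H$ with $\|F\|_2\le1$, where $\sR$ and $\mathcal H$ are finite-dimensional. We call $\sR$ the \emph{reference}. We also regard $F$ as a vector in $\sR\otimes\mathcal H$, and subscripts on $F$ denote the reduced density matrices of this vector. For a register $\sO$ of $\mathcal H$ with $q$ qubits,
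\begin{equation}\label{eq:marg}
F_{\sR\sO}=2^{-q}\sum_g(F^*P_gF)^{\mathrm T}\otimes P_g .
\end{equation}
The \emph{defect} of $F$ is
\[
\Delta_\sO(F)=\|F_{\sR\sO}-F_\sR\otimes\tau_\sO\|_1 .
\]
It is at most $2$ and is homogeneous of degree two. It depends only on $FF^*$, because $FF^*$ determines $F$ up to a partial isometry of the reference. Since partial traces contract the nuclear norm,
\begin{equation}\label{eq:lip}
|\Delta_\sO(F)-\Delta_\sO(F')|\le4\|F-F'\|_2 .
\end{equation}

A source is \emph{flat} if $FF^*$ is a multiple of a projection. It \emph{has entropy $h$ in $\sA$} if the projection $P$ onto its column space satisfies $\cT_\sA(P)\preceq2^{-h}I$. For instance, a source of rank at most $t$ in $\sA=\C^{2^\nu}$ has entropy $\nu-\log t$. Unitaries on $\sA$ do not change the entropy in $\sA$.

\begin{definition}
An \emph{$(h,q,d,\eps)$-decoupler} assigns to every register $\sA$ of at least $h/2$ qubits a family of unitaries $(U_y)_{y\in\{0,1\}^d}$ on $\sA$ and a $q$-qubit subregister $\sO$. We require
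\[
\E_y\Delta_\sO(U_yF)\le\eps
\]
for every flat source $F$ with entropy $h$ in $\sA$, in any space $\mathcal H$ having $\sA$ as a factor. We call $y$ the \emph{seed}.
\end{definition}

The restriction to flat sources costs little.

\begin{lemma}\label{lem:flat}
An $(h,q,d,\eps)$-decoupler with $\eps\le1$ satisfies $\E_y\Delta_\sO(U_yF)\le7\eps^{1/8}$ for every source $F$ with entropy $h$ in $\sA$.
\end{lemma}

\begin{proof}
Let $a=2^q$. We use the usual second-moment bound (compare \cite{Ren05}): for $\xi\succeq0$,
\begin{equation}\label{eq:two}
\Delta_\sO(\xi)^2\le\|\xi\|_2^2\sum_{g\ne0}\tr(\xi P_g\xi P_g)=\|\xi\|_2^2\big(a^2\|\cT_\sO(\xi)\|_2^2-\|\xi\|_2^2\big).
\end{equation}
To obtain it, let $Y$ be the sum of the terms $g\ne0$ in \eqref{eq:marg}, and let $\omega=(\xi^2)^{\mathrm T}\otimes I$. Then apply H\"older's inequality $\|Y\|_1^2\le\tr(\omega)\|\omega^{-1/4}Y\omega^{-1/4}\|_2^2$ on the support of $\omega$.

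Assume $\|F\|_2=1$. Write $(FF^*)^{1/2}=\int_0^\infty\Pi_x\,dx$, where $\Pi_x$ is the spectral projection for the eigenvalues above $x$. The ranks $r_x$ of these projections satisfy $2\int xr_x\,dx=1$. Each nonzero $\Pi_x/\sqrt{r_x}$ is a flat source with entropy $h$. Let $\delta_{x,y}$ be its defect after $U_y$, so that $\E_y\delta_{x,y}\le\eps$.

Fix $y$ and put $N_x=U_y\Pi_xU_y^*$. The two marginals of a vector have the same nonzero eigenvalues. Hence the eigenvalues $\lambda$ of $\tr_\sO N_x$ satisfy $\sum(\lambda-1/a)_+=r_x\delta_{x,y}/2$. Let $K_x=I_\sO\otimes f(\tr_\sO N_x)$, where $f(\lambda)=\min\{1,(a\lambda)^{-1/2}\}$, and let $N_x'=K_xN_xK_x$. Then
\[
0\preceq N_x'\preceq I,\qquad\tr N_x'\le r_x,\qquad\cT_\sO(N_x')\preceq a^{-2}I .
\]
Moreover,
\[
\|(I-K_x)N_x\|_2^2=\sum(\sqrt\lambda-a^{-1/2})_+^2\le r_x\delta_{x,y}/2 .
\]
So $D_x=N_x-N_x'$ has $\|D_x\|_1\le r_x\sqrt{2\delta_{x,y}}$ and $\|D_x\|_\infty\le1$.

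Put $\xi=\int N_x\,dx$, $\xi'=\int N_x'\,dx$ and $\delta=\|\xi-\xi'\|_2$. Ordering the variables in the double integrals gives
\begin{align*}
\delta^2&=2\iint_{x'<x}\tr(D_xD_{x'})\le2\int xr_x\sqrt{2\delta_{x,y}}\,dx,\\
\|\cT_\sO(\xi')\|_2^2&=2\iint_{x'<x}\tr\big(N_x'\cT_\sO(N_{x'}')\big)\le a^{-2}.
\end{align*}
The first line gives $\E_y\delta^2\le\sqrt{2\eps}$. The second, with \eqref{eq:two}, gives $\|\xi'\|_2\le1$ and $\Delta_\sO(\xi')^2\le1-\|\xi'\|_2^2\le2\delta$. By \eqref{eq:lip},
\[
\Delta_\sO(U_yF)=\Delta_\sO(\xi)\le4\delta+\sqrt{2\delta}.
\]
The mean of the right side is at most $4(2\eps)^{1/4}+\sqrt2(2\eps)^{1/8}\le7\eps^{1/8}$.
\end{proof}

\subsection{The spectral step}

In a spectral expander, few edges have both endpoints heavily loaded by a given small edge set. The next lemma is a matrix version of this fact. It moves entropy into a short register, using a number of choices that is independent of the dimension.

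\begin{lemma}\label{lem:gather}
Let $T^4\le2^j$, and let $\sA=\sB\otimes\sC$, where $\sB$ has $24j$ qubits. There are explicit unitaries $W_1,\dots,W_T$ on $\sA$ with the following property. For every flat source $F$ with entropy $3j$ in $\sA$, there are flat sources $F^{(i)}$ with entropy $j-1$ in $\sB$ such that
\[
\E_i\|W_iF-F^{(i)}\|_2\le2/\sqrt T .
\]
\end{lemma}

\begin{proof}
Let $(V_z)$ be a $2^{-j}$-expander on $\sC$, indexed by the field of size $2^{12j}$. Index the basis of $\sB$ by pairs $(v,w)$ of field elements. For $T$ distinct field elements $z_i$, let
\[
W_i=\bigoplus_{v,w}V_{v+z_iw}.
\]

We may assume $F=G/\sqrt t$, where $G$ is an isometry with $t$ columns. Put $P=GG^*$. Let $Q_i=I_\sB\otimes Z_i$ be the spectral projection of $\cT_\sB(W_iPW_i^*)$ for the eigenvalues above $2^{-j}$, and let $\tilde Q_i=W_i^*Q_iW_i$. From $Q_i\preceq2^j\cT_\sB(W_iPW_i^*)$ we get
\[
\tr Q_i\le2^jt\qquad\text{and}\qquad\cT_\sA(Q_i)\preceq2^j\cT_\sA(P)\preceq2^{-2j}I .
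\]
For $i\ne i'$, the elements $v+z_iw$ and $v+z_{i'}w$ are independent and uniform. Hence
\[
\tr(\tilde Q_i\tilde Q_{i'})=2^{24j}\big\langle\E_zV_z^*Z_iV_z,\ \E_zV_z^*Z_{i'}V_z\big\rangle .
\]
The averaging operator here fixes the range of $\cT_\sC$. It preserves the orthogonal complement of that range and has norm at most $2^{-j}$ on it. Therefore
\[
\|\tilde Q_i\tilde Q_{i'}\|_2^2=\tr(\tilde Q_i\tilde Q_{i'})\le\langle\cT_\sA(Q_i),\cT_\sA(Q_{i'})\rangle+2^{-2j}\|Q_i\|_2\|Q_{i'}\|_2\le2^{1-j}t .
\]
Let $S=\sum_i\|\tilde Q_iG\|_2^2=\langle G,\sum_i\tilde Q_iG\rangle$. By Cauchy--Schwarz,
\[
S^2\le t\,\Big\|\sum_i\tilde Q_iG\Big\|_2^2\le t\Big(S+\sum_{i\ne i'}\|P\|_2\|\tilde Q_i\tilde Q_{i'}\|_2\Big)\le t(S+2t).
\]
Thus $S\le2t$.

In the singular value decomposition of $(I-Q_i)W_iG$, replace each singular value $s$ by $1$ if $s^2\ge1/2$, and by $0$ otherwise. Call the result $G^{(i)}$. It is a partial isometry, and
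\[
G^{(i)}G^{(i)*}\preceq2(I-Q_i)W_iPW_i^*(I-Q_i).
\]
Applying $\cT_\sB$ shows that $F^{(i)}=G^{(i)}/\sqrt t$ has entropy $j-1$ in $\sB$. A singular value $s$ contributes $2-2s$ to $\|W_iG-G^{(i)}\|_2^2$ if it is rounded up, and $1$ if it is rounded down. In either case the contribution is at most $2(1-s^2)$. So $\|W_iG-G^{(i)}\|_2^2\le2\|\tilde Q_iG\|_2^2$, and $\E_i\|W_iF-F^{(i)}\|_2^2\le4/T$.
\end{proof}

\subsection{A decoupler with polylogarithmic seed}

We need Trevisan's extractor in the presence of quantum side information. The statement below is from \cite[Theorem 4.6 and Section 5.1]{DPVR12}, using the weak designs of \cite{RRV02} and the concatenated Reed--Solomon--Hadamard code. Each output bit is a coordinate of that linear code, so the extractor is linear for each seed.

\begin{theorem}[\cite{DPVR12}]\label{thm:trev}
There is a constant $c_0$ such that, for $N\ge m\ge2$ and $0<\eps<1/2$, there are matrices $M_y\in\F_2^{m\times N}$ with the following property. The seed $y$ has at most $c_0\log^3(N/\eps)$ bits, and $M_y$ is computable in time polynomial in $N/\eps$. Suppose that $x\in\F_2^N$ has probability $p_x$ and comes with a density matrix $\rho_x$. Suppose also that $p_x\rho_x\preceq2^{-h}\omega$ for all $x$ and some density matrix $\omega$, where $h\ge m+c_0\log(N/\eps)$. Then $\E_y\delta_y\le2\eps$, where
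\[
\delta_y=\sum_{z\in\F_2^m}\Big\|\sum_{x:\,M_yx=z}p_x\rho_x-2^{-m}\sum_xp_x\rho_x\Big\|_1 .
\]
\end{theorem}

\begin{lemma}\label{lem:basic}
There are constants $c_1$ and $q_0$ such that, for every $q\ge q_0$, there is a $(240q,q,d(q),q^{-8})$-decoupler, where $d(q)=\lceil c_1\log^3q\rceil$.
\end{lemma}

\begin{proof}
First apply Lemma~\ref{lem:gather} with $j=5q$ and a power of two $T\in[q^{18},2q^{18}]$, making $i$ part of the seed. By \eqref{eq:lip}, at a cost of $8q^{-9}$ in the defect, it remains to treat a flat source with entropy $h=5q-1$ in a register $\sB$ of $\ell=120q$ qubits. We may take this source to be $F=G/\sqrt t$ for an isometry $G$ with $t$ columns. Then $\rho=F_{\sR\sB}$ satisfies
\[
\|\rho\|_\infty=\|\tr_\sB(GG^*)\|_\infty/t\le2^{\ell-h}/t .
\]
Take $M_y$ from Theorem~\ref{thm:trev} with $N=2\ell$, $m=4q$ and $\eps=q^{-9}$. Let $\Gamma_y$ be the row space of $M_y$.

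We choose an alternating form that is nearly nondegenerate on most $\Gamma_y$, from a family used in \cite{DG75}. Identify $\F_2^{2\ell}$ with $\F_{4^\ell}$, and let
\[
\beta_c(g,g')=\Tr\big(c(g^2g'+gg'^2)\big)=\Tr\big((c^2g^4+cg)g'^2\big).
\]
This form is nondegenerate when $c$ is not a cube, which holds for at least half of all $c$. Let $\Gamma$ be a subspace of dimension $w$ and let $0\ne g\in\Gamma$. The linear map $g'\mapsto g^2g'+gg'^2$ has kernel $\{0,g\}$. So for uniform $c$, the element $g$ lies in the radical of $\beta_c|_\Gamma$ with probability $2^{1-w}$, and the radical has expected size less than $3$. By exhaustive search we find a non-cube $c$ for which the radical of $\beta_c|_{\Gamma_y}$ has mean size at most $6$ over $y$. Using a symplectic basis, relabel the Pauli matrices of $\sB$ so that their commutation form is $\beta_c$.

For $x\in\F_2^{2\ell}$, let $R_x$ be the Pauli matrix with $R_xP_gR_x=(-1)^{x\cdot g}P_g$ for all $g$. Take $p_x=4^{-\ell}$ and $\rho_x=R_x\rho R_x$, which is the quantum one-time pad (compare \cite{AS04}). Then $p_x\rho_x\preceq2^{-h}I/(t2^\ell)$, so Theorem~\ref{thm:trev} applies for large $q$.

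Expand $\rho=\sum_gY_g\otimes P_g$, and let $\rho^{(y)}$ be the sum of the terms with $g\in\Gamma_y$. The mean of all the $\rho_x$ is $F_\sR\otimes\tau_\sB$. Their mean over a coset $x_0+\ker M_y$ is $R_{x_0}\rho^{(y)}R_{x_0}$. Hence, if $M_y$ is surjective,
\[
\delta_y=\|\rho^{(y)}-F_\sR\otimes\tau_\sB\|_1 .
\]
If $M_y$ is not surjective, then $\delta_y\ge1$.

Suppose that $M_y$ is surjective and the radical of $\beta_c|_{\Gamma_y}$ has size at most $4^q$. Then $\Gamma_y$ contains a nondegenerate subspace of dimension $2q$. By symplectic linear algebra we find a Clifford unitary $C_y$ on $\sB$ that carries the Pauli matrices of this subspace, up to sign, onto those of the first $q$ qubits $\sO$. The images of all other Pauli matrices vanish when the remaining qubits are traced out. So $\Delta_\sO(C_yF)\le\delta_y$.

For the other seeds put $C_y=I$. By Markov's inequality,
\[
\E_y\Delta_\sO(C_yF)\le2\,\E_y\delta_y+12\cdot4^{-q}.
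\]
The total error is at most $12q^{-9}+12\cdot4^{-q}\le q^{-8}$ for large $q$. The seed has $O(\log^3q)$ bits, and we pad it to length $d(q)$.
\end{proof}

\subsection{Shortening the seed}

The seed of one decoupler can be produced by another, acting on a disjoint register.

\begin{lemma}\label{lem:compose}
Suppose we have an $(h_1,q,d_1,\eps_1)$-decoupler and an $(h_2,d_1,d_2,\eps_2)$-decoupler, where $h_1$ is an integer and $\eps_2\le1$. Let $T$ be a power of two with $T^4\le2^{h_1}$. Then there is an $(h,q,d_2+\log T,\eps)$-decoupler with
\[
h=48(h_1+1)+h_2+\log T,\qquad\eps=\eps_1+7\eps_2^{1/8}+12/\sqrt T .
\]
\end{lemma}

\begin{proof}
Let $j=h_1+1$ and $\ell=24j$. Write $\sA=\sB\otimes\sC$, where $\sB$ has $\ell$ qubits. Then $\sC$ has at least $h_2/2$ qubits. On seed $(i,y)$, do the following.
\begin{enumerate}
\item Apply $W_i$ from Lemma~\ref{lem:gather}.
\item Apply the second decoupler $U_y''$ to $\sC$. Call its output register $\sZ$.
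\item Apply the first decoupler to $\sB$ with its seed read from $\sZ$. That is, apply $\bigoplus_zU_z'$ to $\sZ\otimes\sB$.
\end{enumerate}
The output $\sO\subseteq\sB$ is that of the first decoupler.

Let $F$ be a flat source of norm one and rank $t$, with entropy $h$ in $\sA$. Put $H=W_iF$, so that $HH^*=P/t$ for a projection $P$. Regard $H$ as a source with the larger reference $\sR\otimes\sB$. Its marginal on the remaining factors is $\tr_\sB(P)/t$, which has rank at most $t2^\ell$. Let $\Pi$ be the spectral projection of this marginal for the eigenvalues at least $1/(Tt2^\ell)$. Then $\|H-\Pi H\|_2^2\le1/T$ and $\Pi\preceq T2^\ell\tr_\sB P$. Consequently
\[
I_\sB\otimes\cT_\sC(\Pi)\preceq T4^\ell\,\cT_\sA(P)\preceq2^{-h_2}I .
\]
So $\Pi H$, with the larger reference, has entropy $h_2$ in $\sC$. By Lemma~\ref{lem:flat} and \eqref{eq:lip},
\[
\E_y\big\|(U_y''H)_{\sR\sB\sZ}-H_{\sR\sB}\otimes\tau_\sZ\big\|_1\le7\eps_2^{1/8}+4/\sqrt T .
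\]
Apply step 3 to both density matrices and trace out everything except $\sR$ and $\sO$. This does not increase their distance. The second one becomes $\E_z(U_z'H)_{\sR\sO}$, whose distance from $F_\sR\otimes\tau_\sO$ is at most
\[
\E_z\Delta_\sO(U_z'H)\le\eps_1+4\|W_iF-F^{(i)}\|_2 .
\]
Average over $i$ and use Lemma~\ref{lem:gather}.
\end{proof}

\begin{lemma}\label{lem:const}
For every $\eps>0$ there is a $d$ such that, for all large $q$, there is a $(12000q,q,d,\eps)$-decoupler.
\end{lemma}

\begin{proof}
We first allow entropy $q^2$. Let $d_*\ge\max\{q_0,4\}$ be a large constant. Start with the decoupler of Lemma~\ref{lem:basic}, which has $h_0=240q$ and $d_0=d(q)\le q$.

While $d_k>d_*$, apply Lemma~\ref{lem:compose}. The first decoupler is the current one, the second is given by Lemma~\ref{lem:basic} with output length $d_k$, and $T\in[d_k^2,2d_k^2]$. If $d_*$ and $q$ are large enough, the new parameters satisfy
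\[
d_{k+1}=d(d_k)+\log T\le\sqrt{d_k},\qquad h_{k+1}=48(h_k+1)+240d_k+\log T\le50h_k .
\]
The error grows by at most $19/d_k$. There are at most $\log\log d_0$ steps, so the final entropy requirement is at most $240q(\log d_0)^6\le q^2$. The final error is at most $q^{-8}+38/d_*$. Thus for every $\eps'>0$ there is a $d_*$ such that $(q^2,q,d_*,\eps')$-decouplers exist for all large $q$.

Now apply Lemma~\ref{lem:compose} once more. The first decoupler is that of Lemma~\ref{lem:basic} with output length $q$. The second is the one just constructed, with output length $d(q)$. Choose the constants $\eps'$ and $T$ so that $7\eps'^{1/8}+12/\sqrt T\le\eps/2$. The seed has $d_*+\log T$ bits. For large $q$, the error is at most $\eps$ and the entropy requirement is
\[
48(240q+1)+d(q)^2+\log T\le12000q . \qedhere
\]
\end{proof}

The factor $12000$ does not depend on $\eps$. This allows us to repeat the decoupler until nearly all the entropy has been used.

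\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Let $q'=\lfloor\alpha\nu/12000\rfloor$ and $K=\lceil12000/\alpha\rceil$. For large $\nu$ we have $\lceil q/q'\rceil\le K$. By Lemmas~\ref{lem:const} and~\ref{lem:flat}, there is a decoupler with output length $q'$ and constant seed length $d$ whose mean defect is at most $\eps^2/K$ on all sources with entropy $12000q'$.

Apply it $\lceil q/q'\rceil$ times with independent seeds, each time moving the output register into the reference. Before a round, some number $w<q$ of qubits has been moved. The source then lives in $\nu-w$ qubits and has rank at most $t2^w$. So it has entropy
\[
\nu-2w-\log t\ge\alpha\nu\ge12000q',
\]
as the round requires. The defects add by the triangle inequality. Let $\sO$ consist of $q$ of the output qubits, permuted to the front. We have at most $D=2^{Kd}$ unitaries, and one of them satisfies $\Delta_\sO(UF)\le\eps^2$.

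Let $a=2^q$ and $b=2^{\nu-q}$, so that $b\ge at$. Place the $a$ blocks of $UF$ side by side, forming a $b$-by-$at$ matrix $M$. Up to the order of the factors, $M^*M$ is the transpose of $(UF)_{\sR\sO}$. Hence
\[
\|M^*M-(I/a)\otimes F^*F\|_1\le\eps^2 .
\]
Write $M=J|M|$ with $J$ an isometry. By Powers--St\o rmer,
\[
\big\|M-a^{-1/2}J(I\otimes|F|)\big\|_2\le\eps .
\]
Stacking the $a$ blocks of $a^{-1/2}J$ gives a balanced $G$ with $\|UF-G|F|\|_2\le\eps$.

Finally, we check the running time. Every register in the construction has at most $\nu$ qubits. Every intermediate seed has $O(\log^3\nu)$ bits, so all seeds can be enumerated. Each search in Lemma~\ref{lem:basic} runs over at most $4^\nu$ field elements. Each of the $O(\log\nu)$ compositions takes polynomially many operations on matrices of order at most $2^\nu$. So the family is explicit.
\end{proof}

\end{document}
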